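\documentclass[onecolumn,notitlepage,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Simultaneous Mutants and Uniform Invasion Barriers in Games with Random Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A resident that repels each rare mutant separately may have to face many mutants at once. We study this problem for matrix games in an infinite population with discrete generations. The fitness matrices are independent and identically distributed, with entries bounded away from zero and infinity. Kroumi recently characterized the stochastically evolutionarily stable (SES) strategies of this model, which resist each fixed mutant taken alone. We prove that the same condition is necessary and sufficient for resistance to every finite community of mutants: with high probability, the mutants stay rare and the mean strategy returns to the resident. The condition is not sufficient for countable communities, even with three pure strategies. We then show that one invasion barrier works for all mutant lineages, including those that adapt to the past, if and only if the resident is locally superior in a power-mean sense. For an SES that satisfies a nonresonance condition, this property is equivalent to a common barrier for all fixed mutants, to resistance to each countable community, and to a sign condition on one new coefficient. It holds at every strong stochastic Nash equilibrium and at every SES with two pure strategies. When the sign condition fails, suitable mutants near an SES reach fixation from any given initial frequency with probability arbitrarily close to one.
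\end{abstract}

\maketitle

\section{Introduction}

Mutants do not always arrive one at a time. A new type may appear before an earlier one has disappeared, especially when selection against the earlier one is slow. With constant payoffs, the evolutionarily stable strategy (ESS) of Maynard Smith and Price \cite{MSP} already accounts for this possibility. Although it is defined against one mutant, an ESS is locally superior and has an invasion barrier that does not depend on the mutant \cite{HSS,VC,HS}. Cressman \cite{Cressman} showed that it also attracts the mean strategy of a polymorphic population. These statements compare the resident with the mutants taken together. Ghatak \textit{et al.}\ \cite{GRS} showed that a resident that must outperform each of several simultaneous mutants is necessarily pure.

For random payoffs, Zheng \textit{et al.}\ \cite{Zheng} introduced stochastic evolutionary stability (SES) and tested it through the strict sign of an invasion exponent or of a first frequency-dependent coefficient. Feng \textit{et al.}\ \cite{Feng} carried these tests to games with several phenotypes, and Li \textit{et al.}\ \cite{Li} introduced the stochastic Nash equilibrium (SNE). Kroumi \cite{Kroumi} recently settled the case in which both quantities vanish and obtained a necessary and sufficient condition for SES. That condition concerns one fixed mutant at a time, and the admissible initial frequency depends on the mutant. This is the first of the two limitations listed in \cite{Kroumi}.

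The deterministic argument does not remove this limitation. In a random environment, a mutant can be close to a tied best reply without being tied. Its invasion exponent is then very small, and frequency-dependent effects can override it at very low frequencies. Tests applied to one mutant in the limit of zero frequency do not see these effects.

We keep the environmental assumptions of \cite{Kroumi} and allow general mutant populations. We first show that Kroumi's condition characterizes resistance to every finite community of mutants (Result~\ref{res:finite}). We next characterize the residents that have one barrier against all mutant lineages, whatever their composition and however it changes in time (Result~\ref{res:uniform}). In contrast with the deterministic case, this property is strictly stronger than SES. Under a nonresonance condition, the difference is decided by the sign of one bilinear coefficient, which also decides resistance to countable communities (Results~\ref{res:J} and~\ref{res:equiv}).

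A family of games with three pure strategies shows that the distinction is real. All its members give the same answer to every test in \cite{Kroumi}. In one member the resident has a uniform barrier, while in the others a fixed countable community invades from arbitrarily low frequencies.

\section{Model and invasion criteria}\label{sec:model}

Let $\Delta$ be the simplex of mixed strategies on $n\ge2$ actions. In generation $t$, strategy $y$ has fitness $y^{\T}A(t)p$ in an infinite, well-mixed population with mean strategy $p$. The assumptions of \cite{Kroumi} are in force throughout. \textbf{($\mathcal A1$)} The $A(t)$, $t\ge0$, are independent copies of a random matrix $A$. \textbf{($\mathcal A2$)} The entries of $A$ lie a.s.\ in an interval $[m,M]\subset(0,\infty)$. \textbf{($\mathcal A3$)} All individuals of a generation share the same matrix. We put $R:=M/m$ and $\cF_t:=\sigma(A(0),\dots,A(t-1))$.

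Fix a resident $x\in\Delta$. Let $q_t$ be the total frequency of the mutants, with $q_0\in(0,1)$ deterministic, and let $y_t\in\Delta$ be their mean strategy. Then
\begin{equation}\label{eq:rec}
p_t=(1-q_t)x+q_ty_t,\qquad q_{t+1}=q_t\,\frac{y_t^{\T}A(t)p_t}{p_t^{\T}A(t)p_t}.
\end{equation}
We distinguish three kinds of invaders, each more general than the preceding one.
\begin{itemize}
\item A \emph{fixed mutant} has $y_t=y\ne x$ for all $t$. This is the setting of \cite{Kroumi}.
\item A \emph{community} is a Borel probability measure $\nu=\nu_0$ on $\Delta$, describing heritable mutants that are introduced together. It evolves by selection:
\begin{equation}\label{eq:community}
y_t=\int y\,\nu_t(dy),\qquad \nu_{t+1}(dy)=\frac{y^{\T}A(t)p_t}{y_t^{\T}A(t)p_t}\,\nu_t(dy).
\end{equation}
It is \emph{finite} or \emph{countable} if $\nu$ is carried by a finite or countable set.
\item A \emph{lineage} is any choice of $\cF_t$-measurable strategies $y_t$, which may depend on $q_0$. This allows mutation among the mutants and plastic responses to past environments.
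\end{itemize}

Let $\tau_\varepsilon:=\inf\{t\ge0:q_t\ge\varepsilon\}$, and call $\{\tau_\varepsilon=\infty\}$ \emph{nonexit}. The resident \emph{resists} an invader if, for all sufficiently small $\varepsilon>0$ and all $\eta\in(0,1)$, there is $\delta>0$ such that
\begin{equation}\label{eq:resist}
\PP_{q_0}\bigl(\tau_\varepsilon=\infty,\ p_t\to x\bigr)\ge1-\eta\qquad\text{for }0<q_0<\delta .
\end{equation}
It resists a class of invaders \emph{uniformly} if the range of $\varepsilon$ and the number $\delta$ can be chosen in common for the class. For a fixed mutant, $p_t\to x$ means $q_t\to0$, so $x$ is SES in the sense of \cite{Kroumi} exactly when it resists each fixed mutant. For communities we follow Cressman \cite{Cressman} and ask for convergence of the mean strategy, because a mixture of mutants can imitate the resident exactly and persist.

The invasion exponent of $y$ is $Q(y,x):=\E[\log(y^{\T}Ax/x^{\T}Ax)]$. The resident is an SNE if $Q(y,x)\le0$ for all $y$, and then its best replies form the set $\BR(x):=\{y:Q(y,x)=0\}$. We call a mutant \emph{tied} if it belongs to $\BR(x)$ and \emph{untied} otherwise. An SNE is \emph{strong} if $\BR(x)=\{x\}$ and \emph{fully weak} if $\BR(x)=\Delta$.

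It is convenient to work with displacements from $x$. Put $\cD:=\Delta-x$. Near the origin, this set coincides with the polyhedral cone
\[
\cT:=\{h\in\mathbb R^n:\1^{\T}h=0,\ h_i\ge0\text{ whenever }x_i=0\}.
\]
With $c:=x^{\T}Ax$, define the random linear and bilinear forms
\[
L(h):=\frac{h^{\T}Ax}{c},\qquad B(h):=\frac{x^{\T}Ah}{c},\qquad C(h,g):=\frac{h^{\T}Ag}{c}.
\]
At an SNE, differentiating $Q(x+sh,x)=\E[\log(1+sL(h))]\le0$ at $s=0$ gives
\begin{equation}\label{eq:foc}
\E[L(h)]\le0\qquad\text{for }h\in\cT,
\end{equation}
as for log-optimal portfolios \cite{BC}. We need three subcones:
\[
\cT_0:=\{h\in\cT:\E[L(h)]=0\},\quad
\cN:=\{h\in\cT:L(h)=0\text{ a.s.}\},\quad
\cN_0:=\{h\in\cN:\E[C(h,h)]=0\}.
\]

We use the following facts from \cite[Results 1--3 and 9]{Kroumi}. Every SES is an SNE. At an SNE, $\BR(x)=x+(\cN\cap\cD)$, and for $n=2$ every SNE is strong or fully weak. Finally, an SNE is SES if and only if each nonzero $h\in\cN$ satisfies
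\begin{equation}\label{eq:SES}
\E[C(h,h)]<0\quad\text{or}\quad
\Bigl[\E[C(h,h)]=0,\ \ \E[B(h)C(h,h)]\ge0,\ \ \E[C(h,h)^2]>0\Bigr].
\end{equation}
The first frequency-dependent coefficient of a tied mutant is $H(x+h,x)=-\E[C(h,h)]$. Thus $\cN_0$ consists of the degenerate directions, in which both $Q$ and $H$ vanish.

\section{Stability against simultaneous mutants}\label{sec:finite}

Let $x$ be an SNE and $d>0$. Call a community \emph{$d$-separated} if $\nu$-almost every mutant is either tied or at Euclidean distance at least $d$ from $\BR(x)$. The distribution of the tied mutants is unrestricted. Every finite community is $d$-separated for some $d$.

\begin{result}\label{res:finite}
Let $x$ be SES, $d>0$, and $\theta\in(0,1)$. There are $\varepsilon_0,\Gamma>0$ such that the following hold for every $d$-separated community $\nu$ and all $0<q_0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
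\item[(i)] $\PP_{q_0}(\tau_\varepsilon<\infty)\le\Gamma\,(q_0/\varepsilon)^\theta$.
\item[(ii)] Almost surely on nonexit, $p_t\to x$ and the total frequency of untied mutants tends to zero exponentially fast.
\item[(iii)] If $x$ is not in the convex hull of $\supp\nu\cap\BR(x)$, then, a.s.\ on nonexit, $q_t\to0$ and
\[
\limsup_{t\to\infty}\frac{\log q_t}{\log t}\le-\frac12 .
\]
\end{enumerate}
In particular, a resident resists every finite community if and only if it is an SNE satisfying \eqref{eq:SES}.
\end{result}

For a community with one member, the last statement is the characterization in \cite{Kroumi}. Here the mutants interact, their mean strategy moves, and the constants depend on neither their number nor their proportions. The exponent in (iii) cannot be improved, since a single mutant in a degenerate direction attains it \cite[Result 6]{Kroumi}. The main step of the proof is a drift estimate that is uniform over all tied directions (Appendix~\ref{app:drift}). Appendix~\ref{app:finite} combines it with the exponential decay of the untied mutants in one Lyapunov function.

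The separation hypothesis cannot be dropped. The next section examines what happens when untied mutants approach $\BR(x)$.

\section{Characterization of uniform stability}\label{sec:uniform}

We call $x$ \emph{locally superior} if there is $\kappa\ge1$ such that
\begin{equation}\label{eq:LS}
\E\left[\left(\frac{x^{\T}Ap}{p^{\T}Ap}\right)^{\kappa}\right]>1
\qquad\text{for all }p\in\Delta\setminus\{x\}\text{ sufficiently close to }x .
\end{equation}
For a constant matrix, this is the condition $x^{\T}Ap>p^{\T}Ap$ of Hofbauer, Schuster, and Sigmund \cite{HSS}.

\begin{result}\label{res:uniform}
For any $x\in\Delta$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\varepsilon_0\in(0,1)$ such that $\E[\log y^{\T}Ap]<\E[\log x^{\T}Ap]$ for all $y\ne x$ and all $q\in(0,\varepsilon_0]$, where $p=(1-q)x+qy$.
\item[(b)] The resident is locally superior.
\item[(c)] The resident resists all lineages uniformly.
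\end{enumerate}
If they hold, with $\kappa$ as in \eqref{eq:LS}, then for every sufficiently small $\varepsilon$, every $q_0<\varepsilon$, and every lineage,
\begin{equation}\label{eq:linear}
\PP_{q_0}(\tau_\varepsilon<\infty)\le(1-\varepsilon)^{1-\kappa}\,\frac{q_0}{\varepsilon},
\end{equation}
and $p_t\to x$ a.s.\ on nonexit.
\end{result}

Condition (a) is the classical uniform invasion barrier with geometric mean fitness in place of payoff. It involves only fixed mutants and one generation, yet it controls every adaptive invader for all time. The proof, in Appendix~\ref{app:uniform}, shows that $(1-q_t)^\kappa$ is a submartingale before exit. A related device appears in evolutionary finance, where the logarithm of a wealth share is a submartingale against arbitrary rivals \cite{AES}.

To compare local superiority with \eqref{eq:SES}, define the bilinear coefficient
\begin{equation}\label{eq:J}
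J(h,g):=\E\bigl[C(h,g)+C(g,h)-L(g)B(h)\bigr],
\end{equation}
and consider the condition
\begin{equation}\label{eq:Jsign}
J(h,g)\le0\qquad\text{for all }h\in\cN_0\text{ and }g\in\cT_0 .
\end{equation}
Its origin can be seen from the mutant $x+sh+s^2g$ with $s$ small. The logarithmic growth of this mutant has variance $O(s^4)$, and its invasion exponent is also $O(s^4)$. At frequency $q$, however, its mean logarithmic growth contains the larger term $qs^3J(h,g)$.

We call $x$ \emph{nonresonant} if
\begin{equation}\label{eq:NR}
\PP\bigl(g^{\T}Ax+h^{\T}Ah\ne0\bigr)>0\qquad\text{for all }h\in\cN\setminus\{0\}\text{ and }g\in\cT .
\end{equation}
In words, the fluctuations that a tied mutant meets in play against itself cannot be cancelled in every environment by a displacement that acts in play against the resident.

\begin{result}\label{res:J}
Let $x$ be SES.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:Jsign} fails. Then there are $h\in\cN_0$, $g\in\cT_0$, and $\gamma>0$ such that the fixed mutant $y^s:=x+sh+s^2g$ satisfies
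\begin{equation}\label{eq:fix}
\PP_{q_0}(q_t\to1)\ge1-2^{-\gamma q_0/s}\qquad\text{for all }q_0\in(0,1)\text{ and }0<s\le\gamma q_0 .
\end{equation}
Moreover, there is one countable community for which
\begin{equation}\label{eq:countable}
\limsup_{q_0\to0}\PP_{q_0}(\tau_\varepsilon<\infty)=1\qquad\text{for every }\varepsilon\in(0,1).
\end{equation}
\item[(ii)] If \eqref{eq:Jsign} holds and $x$ is nonresonant, then $x$ is locally superior.
\end{enumerate}
\end{result}

Each mutant $y^s$ in (i) is resisted when it is rare enough, but \eqref{eq:fix} shows that its barrier is at most of order $s$. Results~\ref{res:uniform} and~\ref{res:J} together give the following characterization.

\begin{result}\label{res:equiv}
For a nonresonant SES $x$, the following are equivalent:
\begin{enumerate}
\item[(i)] condition \eqref{eq:Jsign} holds;
\item[(ii)] $x$ resists the fixed mutants uniformly;
\item[(iii)] $x$ resists each countable community;
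\item[(iv)] $x$ resists all lineages uniformly.
\end{enumerate}
An SES is nonresonant and has all four properties if $\cN_0=\{0\}$ or if it is fully weak. This covers every strong SNE, every SNE whose tied mutants $y\ne x$ all have $H(y,x)>0$, and every SES with $n=2$.
\end{result}

Results~\ref{res:J} and~\ref{res:equiv} are proved in Appendix~\ref{app:J}. The discussion in \cite{Kroumi} infers from $Q(y,x)\to0$ as $y\to x$ that even a strong SNE has no uniform barrier. This limit does exclude a common exponential rate of extinction. Result~\ref{res:equiv} shows that a common barrier nevertheless exists, in both senses (a) and (c) of Result~\ref{res:uniform}.

\section{Examples}\label{sec:examples}

Take $n=3$, $x=\1/3$, $e=(1,-1,0)^{\T}$, and $f=(1,1,-2)^{\T}$. Let $\xi$ and $\omega$ each take the values $\pm1$ with probability $1/2$, and set
\begin{equation}\label{eq:example}
A=6\,\1\1^{\T}+\xi\,f\1^{\T}+\omega\,ee^{\T}+a\,fe^{\T},\qquad|a|\le1 .
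\end{equation}
The entries lie in $[1,11]$. The cone $\cT$ is the plane spanned by $e$ and $f$, and on it
\[
L(h)=\frac{\xi\,f^{\T}h}{6},\qquad B(h)=0,\qquad C(h,g)=\frac{(\omega\,e^{\T}h+a\,f^{\T}h)\,e^{\T}g}{6}.
\]
Hence $Q(x+h,x)=\frac12\log\bigl(1-(f^{\T}h)^2/36\bigr)\le0$, $\cT_0=\cT$, and $\cN=\cN_0=\mathbb Re$. Since $C(e,e)=2\omega/3$, condition \eqref{eq:SES} holds. The resident is therefore SES for every $a$, and it resists every finite community.

\subsection{A stable resident that a countable community invades}

Neither the invasion exponents nor the dynamics of tied mutants depend on $a$. On the other hand, $J(e,f)=2a$. If $a\ne0$, condition \eqref{eq:Jsign} fails for $g=f$ or $g=-f$, and Result~\ref{res:J}(i) applies. The mechanism is explicit here. At frequency $q$, the fitness of $x+se+s^2f$ divided by that of the resident is
\[
1+s^2\Bigl(\xi+\frac{2q\omega}{3}\Bigr)+2aqs^3 .
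\]
For $a>0$, the last term outweighs the cost of the fluctuations once $q$ is much larger than $s/a$. By Result~\ref{res:equiv}, three is the smallest number of pure strategies for which an SES can lack a uniform barrier.

\subsection{A uniform barrier and the sharpness of the exit bound}

Let $a=0$, with $\xi$ and $\omega$ independent. Then $J$ vanishes on $\cT\times\cT$ and \eqref{eq:NR} holds, so $x$ resists all lineages uniformly. For the mutant $x+e/3$, the odds $z_t=q_t/(1-q_t)$ satisfy $z_{t+1}=z_t(1+2q_t\omega_t/27)$. They form a martingale that tends to zero on nonexit and is at most $(1+\varepsilon)\varepsilon/(1-\varepsilon)$ up to exit. For small $\varepsilon$, optional stopping gives
\[
\PP_{q_0}(\tau_\varepsilon<\infty)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\frac{q_0}{\varepsilon}.
\]
Thus \eqref{eq:linear} is sharp up to a factor $1+O(\varepsilon)$.

\subsection{A resonant resident}

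Let $a=0$ and $\omega=\xi$. Condition \eqref{eq:Jsign} still holds, but $u=se-\frac23s^2f$ satisfies $L(u)+C(u,u)=0$ a.s. Given $q_0$, the mutant $x+u/q_0$ is feasible for small $s>0$, and its frequency stays equal to $q_0$ forever. The fixed mutants are not resisted uniformly, so nonresonance cannot be omitted from Results~\ref{res:J}(ii) and~\ref{res:equiv}.

\section{Discussion}

With constant payoffs, resistance to single mutants, resistance to polymorphic invaders, and the existence of a uniform barrier are one property. Random payoffs separate them. Condition \eqref{eq:SES} is exact for single mutants and for finite communities, while local superiority is exact for a barrier against all lineages. The two conditions can differ only when a degenerate tied direction and an untied direction are both present. In that situation, the second-order effect that protects the resident against tied mutants can be weaker than the coupling $J$ between the two directions.

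Two questions remain open here. First, at a resonant SES, Result~\ref{res:uniform} is still an equivalence, but for fixed mutants and heritable communities we have less. Local superiority is sufficient for properties (ii) and (iii) of Result~\ref{res:equiv}, and \eqref{eq:Jsign} is necessary, but we have not found the exact condition. Second, we have not addressed the other limitation listed in \cite{Kroumi}: our population is infinite, and its environments are independent over time.

\appendix

\section{Basic estimates}\label{app:basic}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. The positive constants $\gamma$ and $\Gamma$ may change from line to line. They depend on the law of $A$, on $x$, and on fixed parameters such as $d$ and $\theta$, but not on $t$ or $q_0$. They do not depend on the invader unless we say so. Put $z_t:=q_t/(1-q_t)$, $z_\varepsilon:=\varepsilon/(1-\varepsilon)$, and $u_t:=p_t-x$. Since $\cD$ has diameter less than $2$, we have $|u_t|\le2q_t$.

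For $h,u\in\cD$, define
\begin{equation}\label{eq:Y}
Y(h,u):=\frac{(x+h)^{\T}A(x+u)}{x^{\T}A(x+u)}=1+\frac{L(h)+C(h,u)}{1+B(u)},\qquad W(u):=Y(u,u)-1,
\end{equation}
and
\[
\varphi(u):=\E[W(u)],\qquad\psi(u):=\E[W(u)^2].
\]
A subscript $t$ on $Y$ or $W$ means that $A$ is replaced by $A(t)$. By ($\mathcal A2$), both $Y$ and $1+B(u)$ lie in $[1/R,R]$, and
\begin{equation}\label{eq:Lip}
|W(u)|\le\Gamma|u|,\qquad|Y(h,u)-Y(h,u')|\le\Gamma|h|\,|u-u'|,\qquad Y(h,qh)=1+\frac{W(qh)}{q}.
\end{equation}
For $Y\in[1/R,R]$ and fixed $\theta\in(0,1)$, Taylor's theorem gives
\begin{equation}\label{eq:Taylor}
-\Gamma(Y-1)^2\le\log Y-(Y-1)\le-\gamma(Y-1)^2,\qquad Y^\theta\le1+\theta(Y-1)-\gamma(Y-1)^2 .
\end{equation}

For every lineage, \eqref{eq:rec} can be written as
\begin{equation}\label{eq:resident}
1-q_{t+1}=\frac{1-q_t}{1+W_t(u_t)} .
\end{equation}
For a community and a Borel set $S$, let $Z_t(S):=z_t\nu_t(S)$ be the odds of $S$ against the resident. Let $h_t^S$ be the mean displacement under $\nu_t$ conditioned on $S$, with $h_t^S:=0$ if $\nu(S)=0$. Since $Y$ is affine in $h$, \eqref{eq:rec} and \eqref{eq:community} give
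\begin{equation}\label{eq:group}
Z_{t+1}(S)=Y_t(h_t^S,u_t)\,Z_t(S).
\end{equation}
Also, $(1+z_t)u_t=Z_t(S)h_t^S+Z_t(S^c)h_t^{S^c}$. With $\tilde q_t:=Z_t(S)/(1+Z_t(S))$, it follows that
\begin{equation}\label{eq:delete}
|u_t-\tilde q_th_t^S|=\frac{Z_t(S^c)}{1+z_t}\,\bigl|h_t^{S^c}-\tilde q_th_t^S\bigr|\le2Z_t(S^c).
\end{equation}

The first lemma is the usual stopping argument, as in \cite[Appendix A]{Kroumi}.

\begin{lemma}\label{lem:stop}
Let $(X_t)$ and $(D_t)$ be nonnegative and adapted, with $X_0$ constant, and let $\sigma$ be a stopping time. Suppose that $\E[X_{t+1}\mid\cF_t]\le X_t-D_t$ on $\{t<\sigma\}$ and that $X_\sigma\ge b>0$ on $\{\sigma<\infty\}$. Then $\PP(\sigma<\infty)\le X_0/b$ and $\E[\sum_{t<\sigma}D_t]\le X_0$.
\end{lemma}

\begin{proof}
Summing the drift inequality gives $b\,\PP(\sigma\le T)+\E[\sum_{t<\sigma\wedge T}D_t]\le X_0$. Let $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:untied}
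Let $x$ be an SNE, $d>0$, and $\theta\in(0,1)$. There are $r\in(0,1)$ and $\rho>0$ such that $\E[Y(h,u)^\theta]\le r$ for all $h,u\in\cD$ with $\dist(x+h,\BR(x))\ge d$ and $|u|\le\rho$.
\end{lemma}

\begin{proof}
Such an $h$ is not in $\cN$, so $\|L(h)\|>0$. By \eqref{eq:foc} and \eqref{eq:Taylor}, $\E[Y(h,0)^\theta]\le1-\gamma\|L(h)\|^2<1$. The admissible $h$ form a compact set, and $\E[Y(h,u)^\theta]$ is uniformly continuous on $\cD\times\cD$.
\end{proof}

\section{Drift and fluctuations near an SES}\label{app:drift}

We first prove two facts about polyhedral cones. They allow us to compare an arbitrary displacement with a degenerate one, also when $x$ is on the boundary of the simplex. The first is a variant of Hoffman's error bound \cite{Hoffman}.

\begin{lemma}\label{lem:split}
Let $x$ be an SNE. Every $u\in\cT$ can be written as $u=v+g+g'$ with $v\in\cN$, $g\in\cT_0$, $g'\in\cT$, and
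\[
|v|\le\Gamma|u|,\qquad|g|+|g'|\le\Gamma\|L(u)\|,\qquad|g'|\le\Gamma\,|\E[L(u)]| .
\]
\end{lemma}

\begin{proof}
Let $\lambda_j(u)$ be the coordinates of $L(u)$ in an orthonormal basis of the finite-dimensional space $L(\mathbb R^n)\subset L^2$. Divide $\cT$ into finitely many polyhedral cones, on each of which no coordinate $u_i$ and no $\lambda_j$ changes sign. On each cone, the three functions $\sum_i|u_i|$, $\sum_j|\lambda_j(u)|$, and $|\E[L(u)]|$ are linear and nonnegative, the last one by \eqref{eq:foc}.

Write $u=\sum_kt_kb_k$, where $t_k\ge0$ and the $b_k$ are the finitely many generators of a cone containing $u$. If one of the three functions is positive at $b_k$, then $t_k$ is at most a constant times the value of that function at $u$. Let $v$, $g$, and $g'$ collect the terms with $b_k$ in $\cN$, in $\cT_0\setminus\cN$, and in $\cT\setminus\cT_0$, respectively.
\end{proof}

The second fact is a case of the quadratic error bound of Luo and Sturm \cite{LS}. We include a proof.

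\begin{lemma}\label{lem:error}
Let $\cQ$ be a quadratic form that is nonnegative on a polyhedral cone $\mathcal K$, and let $\mathcal K_0:=\{v\in\mathcal K:\cQ(v)=0\}$. Then $\dist(v,\mathcal K_0)^2\le\Gamma\cQ(v)$ on $\mathcal K$.
\end{lemma}

\begin{proof}
Since $\mathcal K$ is a linear image of an orthant, we may pull $\cQ$ back and assume that $\mathcal K=\mathbb R_+^k$. We use induction on $k$, the case $k=0$ being trivial. By homogeneity and compactness, it suffices to prove the bound near each unit vector $b\in\mathcal K$. This is immediate if $\cQ(b)>0$. Suppose that $\cQ(b)=0$. Then $b$ minimizes $\cQ$ on $\mathcal K$, so the associated symmetric bilinear form satisfies $\cQ(b,\cdot)\ge0$ on $\mathcal K$.

For $v\in\mathcal K$ near $b$, put $t:=\min\{v_i/b_i:b_i>0\}$ and $w:=v-tb$. Then $t\ge1/2$, $|w|\le1$, and $w\in\mathcal K$ has a zero coordinate. Write $w=w'+w''$, where $w''$ retains the coordinates in which the linear function $\cQ(b,\cdot)$ has a positive coefficient. We have
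\[
\cQ(v)=2t\,\cQ(b,w'')+\cQ(w)\ge\gamma|w''|+\cQ(w).
\]
Hence $|w''|^2\le|w''|\le\Gamma\cQ(v)$ and $\cQ(w')\le\cQ(w)+\Gamma|w''|\le\Gamma\cQ(v)$.

The vector $w'$ lies in a proper face of the orthant on which $\cQ(b,\cdot)$ vanishes. By induction, this face contains $w_0$ with $\cQ(w_0)=0$ and $|w'-w_0|^2\le\Gamma\cQ(v)$. Then $tb+w_0\in\mathcal K_0$ and $|v-tb-w_0|^2\le\Gamma\cQ(v)$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $x$ be SES.
\begin{enumerate}
\item[(i)] For all sufficiently small $u\in\cN$, we have $\varphi(u)\le\Gamma|u|^4$ and $\psi(u)\ge\gamma|u|^4$.
\item[(ii)] If \eqref{eq:Jsign} holds, then $\varphi(u)\le\Gamma(\|L(u)\|+|u|^2)^2$ for all sufficiently small $u\in\cT$.
\item[(iii)] If $x$ is nonresonant, then $\psi(u)\ge\gamma(\|L(u)\|+|u|^2)^2$ for all sufficiently small $u\in\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Upper bounds.} Expanding \eqref{eq:Y} gives $\varphi(u)=\E[L(u)]+\varphi_2(u)+\varphi_3(u)+O(|u|^4)$, where
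\[
\varphi_2(u):=\E[C(u,u)-L(u)B(u)],\qquad\varphi_3(u):=\E[L(u)B(u)^2-C(u,u)B(u)].
\]
Put $\lambda:=\|L(u)\|$ and split $u=v+g+g'$ as in Lemma~\ref{lem:split}. Let $h$ be a point of $\cN_0$ nearest to $v$, and put $\delta:=|v-h|$. Since $0\in\cN_0$, we have $|h|\le2|v|\le\Gamma|u|$. By \eqref{eq:SES}, the quadratic form $-\varphi_2$ is nonnegative on the polyhedral cone $\cN$, with zero set $\cN_0$. Lemma~\ref{lem:error} gives $\varphi_2(v)\le-\gamma\delta^2$. Because $L(v)=0$ a.s.,
\begin{align*}
\varphi_2(u)&=\varphi_2(v)+J(h,g)+J(v-h,g)+J(v,g')+\varphi_2(g+g')\\
&\le-\gamma\delta^2+J(h,g)+\Gamma\delta\lambda+\Gamma|u|\,|\E[L(u)]|+\Gamma\lambda^2 .
\end{align*}
Condition \eqref{eq:SES} also gives $\varphi_3(h)=-\E[B(h)C(h,h)]\le0$. As $\varphi_3$ is a cubic form,
\[
\varphi_3(u)\le\Gamma|u|^2|u-h|\le\Gamma|u|^2(\delta+\lambda).
\]
For small $u$, the term $\E[L(u)]\le0$ absorbs $\Gamma|u|\,|\E[L(u)]|$. Therefore
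\[
\varphi(u)\le J(h,g)-\gamma\delta^2+\Gamma\delta(\lambda+|u|^2)+\Gamma(\lambda+|u|^2)^2\le J(h,g)+\Gamma(\lambda+|u|^2)^2,
\]
where the last step maximizes over $\delta$. This proves (ii). If $u\in\cN$, then $\lambda=0$ and so $g=0$, which proves the first bound in (i).

\emph{Lower bounds.} We have $\psi(u)\ge R^{-2}\|L(u)+C(u,u)\|^2$. By \eqref{eq:SES}, $\|C(h,h)\|>0$ for every unit vector $h\in\cN$, and compactness gives the second bound in (i).

If (iii) fails, there are nonzero $u_k\in\cT$ with $u_k\to0$ and
\[
\|L(u_k)+C(u_k,u_k)\|=o\bigl(\|L(u_k)\|+|u_k|^2\bigr).
\]
This forces $\|L(u_k)\|=O(|u_k|^2)$. Along a subsequence, $u_k/|u_k|$ then converges to a unit vector $h\in\cN$, and $L(u_k/|u_k|^2)\to-C(h,h)$ in $L^2$. The cone $L(\cT)$ is finitely generated, hence closed. Thus $L(g)=-C(h,h)$ a.s.\ for some $g\in\cT$, contrary to \eqref{eq:NR}.
\end{proof}

\section{Proof of Result~\ref{res:finite}}\label{app:finite}

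Partition the compact set $\{y\in\Delta:\dist(y,\BR(x))\ge d\}$ into Borel sets $S_1,\dots,S_N$, each contained in a closed ball of radius $d/2$ centered in that set. The mean of any distribution on $S_i$ is at distance at least $d/2$ from $\BR(x)$. Define
\[
\zeta_t:=Z_t(\BR(x)),\qquad h_t:=h_t^{\BR(x)},\qquad U_t:=\sum_{i=1}^NZ_t(S_i)^\theta,\qquad\Phi_t:=\zeta_t^\theta+U_t .
\]
Then $h_t\in\cN\cap\cD$ by convexity, and $z_t^\theta\le\Phi_t\le(N+1)z_t^\theta$. We take $\varepsilon_0\le1/2$ small and work on $\{t<\tau_\varepsilon\}$. There $z_t\le1$, so the total odds of the untied mutants are at most $U_t$.

Since $|u_t|\le2\varepsilon_0$, Eq.~\eqref{eq:group} and Lemma~\ref{lem:untied}, applied with $d/2$, give
\begin{equation}\label{eq:U}
\E[U_{t+1}\mid\cF_t]\le rU_t .
\end{equation}
For $h\in\cN\cap\cD$ and $0<q\le\varepsilon_0$, Eqs.~\eqref{eq:Lip} and \eqref{eq:Taylor} and Lemma~\ref{lem:drift}(i) give
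\[
\E[Y(h,qh)^\theta]\le1+\frac{\theta\varphi(qh)}{q}-\frac{\gamma\psi(qh)}{q^2}\le1+\Gamma q^3|h|^4-\gamma q^2|h|^4 .
\]
For small $\varepsilon_0$, the last term dominates the preceding one. We apply this bound with $h=h_t$ and $q=\zeta_t/(1+\zeta_t)\ge\zeta_t/2$. By \eqref{eq:Lip} and \eqref{eq:delete}, replacing the second argument $qh_t$ by $u_t$ changes $Y^\theta$ by at most $\Gamma U_t$. Hence
\[
\E[\zeta_{t+1}^\theta\mid\cF_t]\le\zeta_t^\theta-\gamma\zeta_t^{\theta+2}|h_t|^4+\Gamma\zeta_t^\theta U_t,
\]
which also holds trivially if $\zeta_t=0$. Decrease $\varepsilon_0$ so that $\Gamma\zeta_t^\theta\le(1-r)/2$ before exit. Adding \eqref{eq:U}, we obtain
\begin{equation}\label{eq:Phi}
\E[\Phi_{t+1}\mid\cF_t]\le\Phi_t-\gamma\bigl(\zeta_t^{\theta+2}|h_t|^4+U_t\bigr)\qquad\text{on }\{t<\tau_\varepsilon\}.
\end{equation}

\emph{Part (i).} Lemma~\ref{lem:stop} gives
\[
\PP_{q_0}(\tau_\varepsilon<\infty)\le(N+1)(z_0/z_\varepsilon)^\theta\le(N+1)(q_0/\varepsilon)^\theta .
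\]

\emph{Part (ii).} The same lemma shows that $\zeta_t^{\theta+2}|h_t|^4+U_t\to0$ a.s.\ on nonexit. Since $\zeta_t\le1$, we have $(\zeta_t|h_t|)^4\le\zeta_t^{\theta+2}|h_t|^4$. Therefore $|u_t|\le\zeta_t|h_t|+2U_t\to0$. Moreover, \eqref{eq:U} gives $\E[U_t\1_{\{t<\tau_\varepsilon\}}]\le r^tU_0$. Hence $\sum_tr^{-t/2}U_t<\infty$ a.s.\ on nonexit, which proves the exponential decay.

\emph{Part (iii).} Here the constants may depend on $\nu$. By hypothesis, either $\zeta_t=0$ for all $t$, or $|h_t|$ is bounded below by a positive constant. Also, $U_t\le N$ before exit. Thus \eqref{eq:Phi} implies that $X_t:=\Phi_t\1_{\{t<\tau_\varepsilon\}}$ satisfies
\[
\E[X_{t+1}\mid\cF_t]\le X_t-\gamma X_t^{1+2/\theta}.
\]
We finish by the method of \cite[Appendix D]{Kroumi}. By Jensen's inequality, $a_t:=\E[X_t]$ satisfies $a_{t+1}\le a_t-\gamma a_t^{1+2/\theta}$. By convexity, $a_{t+1}^{-2/\theta}\ge a_t^{-2/\theta}+2\gamma/\theta$ as long as $a_{t+1}>0$, and so $a_t\le\Gamma t^{-\theta/2}$. For $\delta\in(0,1/2)$, the maximal inequality for nonnegative supermartingales yields
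\[
\PP_{q_0}\Bigl(\sup_{t\ge2^j}X_t>2^{-j\theta(1/2-\delta)}\Bigr)\le\Gamma\,2^{-j\theta\delta}.
\]
On nonexit, $q_t^\theta\le X_t$. The Borel--Cantelli lemma gives $q_t\le(t/2)^{-1/2+\delta}$ for all large $t$, a.s.\ on that event. Letting $\delta\to0$ along a sequence proves (iii).

Parts (i) and (ii) show that an SES resists every finite community. Conversely, a fixed mutant is a finite community. \qed

\section{Proof of Result~\ref{res:uniform}}\label{app:uniform}

We compare (a), (b), and (c) with the following condition: there is $\Lambda>0$ such that
\begin{equation}\label{eq:star}
\varphi(u)<\Lambda\psi(u)\qquad\text{for all sufficiently small nonzero }u\in\cD .
\end{equation}
Note that, for each $q\in(0,1)$, the set $q\cD$ contains all sufficiently small elements of $\cD$.

\emph{Equivalence of (a) and \eqref{eq:star}.} Condition (a) says that $\E[\log Y(h,qh)]<0$ for nonzero $h\in\cD$ and $0<q\le\varepsilon_0$. By \eqref{eq:Lip} and \eqref{eq:Taylor},
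\[
q\varphi(qh)-\Gamma\psi(qh)\le q^2\,\E[\log Y(h,qh)]\le q\varphi(qh)-\gamma\psi(qh).
\]
If \eqref{eq:star} holds, the right side is negative for all nonzero $h\in\cD$ and all small $q\le\gamma/\Lambda$. If (a) holds, the left inequality at $q=\varepsilon_0$ gives \eqref{eq:star} with $\Lambda=\Gamma/\varepsilon_0$.

\emph{Equivalence of (b) and \eqref{eq:star}.} Put $\chi_\kappa(u):=\E[(1+W(u))^{-\kappa}]-1$. Condition \eqref{eq:LS} says that $\chi_\kappa(u)>0$ for small nonzero $u\in\cD$. Fix $\kappa\ge1$. Since $|W(u)|\le\Gamma|u|$, Taylor's theorem gives, for all $u$ sufficiently small in terms of $\kappa$,
\begin{equation}\label{eq:chi}
\frac{\kappa+1}{4}\,\psi(u)-\varphi(u)\le\frac{\chi_\kappa(u)}{\kappa}\le(\kappa+1)\psi(u)-\varphi(u).
\end{equation}
Thus \eqref{eq:star} implies (b) with $\kappa=4\Lambda+1$, and (b) implies \eqref{eq:star} with $\Lambda=\kappa+1$.

\emph{(b) implies (c) and \eqref{eq:linear}.} Take $\varepsilon$ so small that $\chi_\kappa(u)>0$ for $u\in\cD$ with $0<|u|\le2\varepsilon$. For any lineage, $u_t$ is $\cF_t$-measurable. By \eqref{eq:resident}, the process $X_t:=1-(1-q_t)^\kappa$ satisfies
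\[
\E[X_{t+1}\mid\cF_t]=X_t-(1-q_t)^\kappa\chi_\kappa(u_t).
\]
Lemma~\ref{lem:stop} gives
\[
\PP_{q_0}(\tau_\varepsilon<\infty)\le\frac{1-(1-q_0)^\kappa}{1-(1-\varepsilon)^\kappa}\le\frac{\kappa q_0}{\kappa\varepsilon(1-\varepsilon)^{\kappa-1}},
\]
and $\chi_\kappa(u_t)\to0$ a.s.\ on nonexit. On the compact set $\{u\in\cD:|u|\le2\varepsilon\}$, the function $\chi_\kappa$ is continuous and vanishes only at $0$. Hence $u_t\to0$.

\emph{(c) implies \eqref{eq:star}.} Suppose that \eqref{eq:star} fails. Fix any $q_0\in(0,1)$, and choose $\kappa\ge1$ with $[(1-q_0)/(1-q_0/2)]^\kappa<1/2$. There is a nonzero $u\in(q_0/2)\cD$ that satisfies \eqref{eq:chi} and $\varphi(u)\ge(\kappa+2)\psi(u)$. Let $\sigma:=\inf\{t:q_t<q_0/2\}$, and consider the lineage
\[
y_t=x+u/q_t\quad\text{for }t<\sigma,\qquad y_t=x\quad\text{for }t\ge\sigma .
\]
It takes values in $\Delta$ and keeps $u_t=u$ before $\sigma$.

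If $\psi(u)=0$, then $q_t=q_0$ and $p_t=x+u$ for all $t$, a.s. If $\psi(u)>0$, then \eqref{eq:resident} and \eqref{eq:chi} give
\[
\E[(1-q_{t+1})^\kappa\mid\cF_t]\le\bigl(1-\kappa\psi(u)\bigr)(1-q_t)^\kappa\qquad\text{on }\{t<\sigma\}.
\]
By Lemma~\ref{lem:stop}, $\PP_{q_0}(\sigma<\infty)<1/2$, and $q_t\to1$ a.s.\ on $\{\sigma=\infty\}$. In both cases, the probability in \eqref{eq:resist} is less than $1/2$ for every $\varepsilon\in(0,1)$. Since $q_0$ was arbitrary, (c) fails. \qed

\section{Proofs of Results~\ref{res:J} and~\ref{res:equiv}}\label{app:J}

\subsection{Fixation of a nearby mutant}

Let $x$ be SES. We first note that
\begin{equation}\label{eq:Jtied}
J(h,g)\le0\qquad\text{for }h\in\cN_0\text{ and }g\in\cN .
\end{equation}
Indeed, $h+sg\in\cN$ for $s>0$, so \eqref{eq:SES} gives $0\ge\E[C(h+sg,h+sg)]=sJ(h,g)+O(s^2)$.

Suppose now that $J(h,g)>0$ for some $h\in\cN_0$ and $g\in\cT_0$. After multiplying $g$ by a positive constant, we may assume that $J(h,g)\ge1+|\E[B(h)C(h,h)]|$. Put $h^s:=sh+s^2g$, which lies in $\cD$ for small $s>0$. By \eqref{eq:Jtied}, $g\notin\cN$. Since $L(h^s)=s^2L(g)$, the mutant $y^s=x+h^s$ is untied. From \eqref{eq:Y},
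\begin{align*}
Y(h^s,qh^s)=1&+s^2\bigl[L(g)+qC(h,h)\bigr]\\
&+qs^3\bigl[C(h,g)+C(g,h)-L(g)B(h)-qB(h)C(h,h)\bigr]+O(s^4),
\end{align*}
uniformly in $q\in[0,1]$ and in the environment. The coefficient of $s^2$ has mean zero. Hence there is $\Gamma_0$ such that, for small $s$, the variable $\ell_s(q,A):=\log Y(h^s,qh^s)$ satisfies
\begin{equation}\label{eq:ell}
|\ell_s(q,A)|\le\Gamma_0s^2,\qquad\mu_s(q):=\E[\ell_s(q,A)]\ge qs^3-\Gamma_0s^4 .
\end{equation}

Fix a small $\gamma>0$, let $s\le\gamma q_0$, and put $\kappa:=\gamma q_0/s$. Then $\kappa|\ell_s|\le1$. Using $e^{-b}\le1-b+b^2$ for $|b|\le1$, we obtain, for all $q\ge q_0/2$,
\[
\E\bigl[e^{-\kappa\ell_s(q,A)}\bigr]\le1-\kappa q_0s^3\Bigl(\frac12-\gamma\Gamma_0-\gamma\Gamma_0^2\Bigr)\le1-\frac{\kappa q_0s^3}{4}.
\]
For the fixed mutant $y^s$, we have $z_{t+1}=z_te^{\ell_s(q_t,A(t))}$. Apply Lemma~\ref{lem:stop} to $X_t=z_t^{-\kappa}$ and $\sigma=\inf\{t:q_t<q_0/2\}$. Since $z_\sigma\le z_0/2$ when $\sigma$ is finite, we obtain $\PP_{q_0}(\sigma<\infty)\le2^{-\kappa}$. On $\{\sigma=\infty\}$, the sum $\sum_tz_t^{-\kappa}$ is finite a.s., so $q_t\to1$. This proves \eqref{eq:fix}.

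\subsection{An invading countable community}

The next lemma shows that finitely many untied mutants disappear too quickly to hinder $y^s$.

\begin{lemma}\label{lem:add}
Let $w\in(0,1]$, and let $\nu'$ be a measure of mass $1-w$ carried by finitely many untied mutants. For the community $\nu'+w\delta_{y^s}$ and every $\varepsilon\in(0,1)$,
\[
\lim_{q_0\to0}\ \liminf_{s\to0}\ \PP_{q_0}\Bigl(\sup_tq_t>\varepsilon\Bigr)=1 .
\]
\end{lemma}

\begin{proof}
Constants may depend on $\nu'$ but not on $s$. Let $U_t$ be the sum of $Z_t(\{y\})^{1/2}$ over the atoms $y$ of $\nu'$. When $U_t\le1$, these atoms have total odds at most $U_t$. Take $r$ and $\rho$ from Lemma~\ref{lem:untied} for these atoms, with $\theta=1/2$, and put $b:=\min\{1,\rho/4\}$. For small $s$, \eqref{eq:delete} shows that $U_t<b$ implies $|u_t|\le|h^s|+2U_t\le\rho$, and hence $\E[U_{t+1}\mid\cF_t]\le rU_t$. By Lemma~\ref{lem:stop}, with $\sigma=\inf\{t:U_t\ge b\}$, and Markov's inequality, the event
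\[
G:=\Bigl\{\sum_{t\ge0}U_t\le1\Bigr\}
\]
has probability at least $1-U_0/b-U_0/(1-r)$. This bound does not depend on $s$ and tends to one as $q_0\to0$.

Fix $q_0$. Put $\zeta_t:=Z_t(\{y^s\})$ and $\tilde q_t:=\zeta_t/(1+\zeta_t)$, so that $\zeta_0=wz_0$. By \eqref{eq:Lip}, \eqref{eq:group}, and \eqref{eq:delete}, on $G$ we have
\[
\bigl|\log\zeta_{t+1}-\log\zeta_t-\ell_s(\tilde q_t,A(t))\bigr|\le\Gamma sU_t .
\]
Summing gives, on $G$,
\begin{equation}\label{eq:sum}
\log\zeta_t\ge\log\zeta_0+\sum_{i<t}\mu_s(\tilde q_i)+M_t-\Gamma s,
\end{equation}
where $M_t:=\sum_{i<t}[\ell_s(\tilde q_i,A(i))-\mu_s(\tilde q_i)]$ is a martingale with increments bounded by $2\Gamma_0s^2$.

Let $q_->0$ be the frequency whose logarithmic odds equal $\log\zeta_0-1$. For small $s$, \eqref{eq:ell} gives $\mu_s(q)\ge q_-s^3/2$ whenever $q\ge q_-$. Choose $N>0$, independent of $s$, with $\log\zeta_0-1+Nq_-/2>\log z_\varepsilon$, and put $T:=\lceil Ns^{-3}\rceil$. By Doob's inequality,
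\[
\PP_{q_0}\Bigl(\max_{t\le T}|M_t|>\frac12\Bigr)\le16\Gamma_0^2s^4T\longrightarrow0\qquad\text{as }s\to0 .
\]
Suppose that $G$ occurs, $\max_{t\le T}|M_t|\le1/2$, and $\Gamma s\le1/2$. Induction on $t$ in \eqref{eq:sum} shows that
\[
\log\zeta_t\ge\log\zeta_0-1+tq_-s^3/2,
\]
and in particular $\tilde q_t\ge q_-$, for all $t\le T$. Thus $z_T\ge\zeta_T>z_\varepsilon$, which proves the lemma.
\end{proof}

We now construct the community in \eqref{eq:countable}. Put $w_1:=1$ and $\varepsilon_j:=1-2^{-j}$. Suppose that $s_1,\dots,s_{j-1}$ and $w_1>\dots>w_j>0$ have been chosen. By Lemma~\ref{lem:add}, we can choose an initial frequency $q^{(j)}<2^{-j}$, then $s_j$, and then a finite horizon $T_j$, such that the community
\[
\nu^{(j)}:=\sum_{i<j}(w_i-w_{i+1})\,\delta_{y^{s_i}}+w_j\,\delta_{y^{s_j}}
\]
satisfies
\begin{equation}\label{eq:stage}
\PP_{q^{(j)}}\Bigl(\max_{t\le T_j}q_t>\varepsilon_j\Bigr)>1-2^{-j}.
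\end{equation}
For each $t$ and each sequence of environments, $q_t$ is continuous in $\nu$ for the total variation norm. By Fatou's lemma, the left side of \eqref{eq:stage} is lower semicontinuous in $\nu$. We can therefore choose $w_{j+1}\in(0,w_j/2]$ so small that \eqref{eq:stage} remains true whenever a mass of at most $w_{j+1}$ in $\nu^{(j)}$ is moved.

Finally, let
\[
\nu:=\sum_{i\ge1}(w_i-w_{i+1})\,\delta_{y^{s_i}} .
\]
For every $j$, this probability measure is obtained from $\nu^{(j)}$ by moving mass $w_{j+1}$. It thus satisfies \eqref{eq:stage} for every $j$. Since $q^{(j)}\to0$ and $\varepsilon_j\to1$, this proves \eqref{eq:countable} and completes the proof of Result~\ref{res:J}(i). \qed

\subsection{Proof of Result~\ref{res:J}(ii) and Result~\ref{res:equiv}}

Under the hypotheses of Result~\ref{res:J}(ii), parts (ii) and (iii) of Lemma~\ref{lem:drift} give $\psi(u)>0$ and $\varphi(u)\le\Gamma\psi(u)$ for small nonzero $u\in\cD$. Hence \eqref{eq:star} holds, and $x$ is locally superior by Appendix~\ref{app:uniform}.

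In Result~\ref{res:equiv}, (i) implies (iv) by Results~\ref{res:J}(ii) and~\ref{res:uniform}. Property (iv) contains (ii) and (iii). If (i) fails, then \eqref{eq:fix} excludes (ii), and \eqref{eq:countable} excludes (iii).

It remains to check the two special cases. If $\cN_0=\{0\}$, then \eqref{eq:Jsign} is trivial. Moreover, $\E[L(g)+C(h,h)]<0$ for nonzero $h\in\cN$ and $g\in\cT$, by \eqref{eq:foc} and \eqref{eq:SES}, and this gives \eqref{eq:NR}. If $x$ is fully weak, then $\cN=\cT_0=\cT$. Condition \eqref{eq:Jsign} reduces to \eqref{eq:Jtied}, and \eqref{eq:NR} reduces to $\|C(h,h)\|>0$, which follows from \eqref{eq:SES}.

A strong SNE, or an SNE whose tied mutants $y\neq x$ all have $H(y,x)>0$, is SES by \eqref{eq:SES} and has $\cN_0=\{0\}$. For $n=2$, every SES is strong or fully weak. \qed

\begin{thebibliography}{99}
\bibitem{MSP} J. Maynard Smith and G. R. Price, The logic of animal conflict, Nature \textbf{246}, 15 (1973).
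\bibitem{HSS} J. Hofbauer, P. Schuster, and K. Sigmund, A note on evolutionary stable strategies and game dynamics, J. Theor. Biol. \textbf{81}, 609 (1979).
\bibitem{VC} G. T. Vickers and C. Cannings, On the definition of an evolutionarily stable strategy, J. Theor. Biol. \textbf{129}, 349 (1987).
\bibitem{HS} J. Hofbauer and K. Sigmund, \textit{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).
\bibitem{Cressman} R. Cressman, Strong stability and density-dependent evolutionarily stable strategies, J. Theor. Biol. \textbf{145}, 319 (1990).
\bibitem{GRS} A. Ghatak, K. S. Mallikarjuna Rao, and A. J. Shaiju, Evolutionary stability against multiple mutations, arXiv:1201.2467 (2012).
\bibitem{Zheng} X.-D. Zheng, C. Li, S. Lessard, and Y. Tao, Evolutionary stability concepts in a stochastic environment, Phys. Rev. E \textbf{96}, 032414 (2017).
\bibitem{Feng} T.-J. Feng \textit{et al.}, Stochastic evolutionary stability in matrix games with random payoffs, Phys. Rev. E \textbf{105}, 034303 (2022).
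\bibitem{Li} C. Li \textit{et al.}, Noise-induced stochastic Nash equilibrium (2025), as cited in Ref.~\cite{Kroumi}.
\bibitem{Kroumi} D. Kroumi, Stochastic evolutionary stability under random payoffs: Beyond first-order invasion tests, arXiv:2611.41637 (2026).
\bibitem{BC} R. Bell and T. M. Cover, Game-theoretic optimal portfolios, Manage. Sci. \textbf{34}, 724 (1988).
\bibitem{AES} R. Amir, I. V. Evstigneev, and K. R. Schenk-Hopp\'e, Asset market games of survival: A synthesis of evolutionary and dynamic games, Ann. Finance \textbf{9}, 121 (2013).
\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand. \textbf{49}, 263 (1952).
\bibitem{LS} Z.-Q. Luo and J. F. Sturm, Error bounds for quadratic systems, in \textit{High Performance Optimization} (Kluwer, 2000), pp. 383--404.
\end{thebibliography}

\end{document}
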